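\documentclass[onecolumn,journal,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\View}{\mathit{View}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mk}{\leftrightarrow}

\title{Secret Key Establishment over a Pair of Broadcast Channels without the I.I.D. Restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmadi and Safavi-Naini found the secret-key capacity of a pair of stochastically degraded broadcast channels with independent components when one party may send only i.i.d. symbols. Two rounds are then optimal. They left the unrestricted problem open. We allow arbitrary adaptive inputs and prove three results. (1) The two-round formula can fall short of the capacity by any factor, and so can the best $r$-round rate for every $r$. In fact, over large enough finite alphabets, the normalized $r$-round capacities can approximate any nondecreasing sequence that goes from $0$ to $1$ in finitely many steps. This happens on channels for which two rounds would be optimal if public discussion were free. (2) If the forward channel is fixed and meets positivity, rank and full-support conditions, and the backward channel is a noiseless public link of $\beta$ bits per use, then the two-round formula gives the unrestricted capacity up to an error exponentially small in $\beta$. Binary symmetric channels are covered. (3) For a family of channel pairs with four-letter alphabets, we find the capacity exactly and show that no finite number of rounds attains it. An exact formula for all degraded pairs remains open.
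\end{abstract}

\section{Introduction}
In Secret Key Establishment (SKE), Alice and Bob use noisy resources to agree on a random string about which an eavesdropper, Eve, learns almost nothing. The highest rate at which they can do so depends on the resources, and it may also depend on how often they can reply to each other.

Wyner \cite{Wy75} and Csisz\'ar and K\"orner \cite{Cs78} solved the problem for a single Discrete Memoryless Broadcast Channel (DMBC) $X\to(Y,Z)$ from Alice to Bob and Eve. Maurer \cite{Ma93} and Ahlswede and Csisz\'ar \cite{Ah93} added a free public channel. If $Y$ and $Z$ are independent given $X$, the secret-key capacity then becomes $\max I(X;Y|Z)$. Two rounds achieve it: Alice sends i.i.d. symbols and Bob answers with one public message. Later work replaced the free channel by a rate-limited one \cite{Cs00} or a noisy one \cite{Kh08,Pr08}, and gave bounds for general forms of feedback \cite{Ba19,Go20}.

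Ahmadi and Safavi-Naini \cite{Ah10a} proposed the \emph{2DMBC} setup, which has one DMBC in each direction and nothing else. In \cite{Ah10b} they studied the \emph{sd-2DMBC} setup, in which both DMBCs are stochastically degraded and have independent components. They proved a single-letter capacity formula, achieved in two rounds, under the restriction that one party sends only i.i.d. symbols. They asked for a characterization, or a tighter upper bound, without that restriction.

Rounds of interaction have mostly been studied for sources, where nature draws the parties' observations. Tyagi \cite{Ty13} and Liu, Cuff and Verd\'u \cite{Li17} studied the trade-off between key rate and interactive communication when Eve sees only the discussion. In that model, Bafna et al. \cite{Bf19} used pointer chasing to show that extra rounds can save much communication. Golowich and Sudan \cite{Gs20} then separated $r$ rounds from $r+2$ rounds for asymptotic rates. Chitambar and Hsieh \cite{Ch17} separated all round numbers for exact transformations of a single copy of a source. These results do not settle the question for an sd-2DMBC. There Alice chooses her own data, so she can pick an easy instance. Moreover, Eve's channel must be comparable with Bob's and conditionally independent of it.

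\subsection{Our work}
We remove the i.i.d. restriction and obtain the following results.

1) We show that the dependence of the key rate on the number of rounds is essentially arbitrary. Every nondecreasing sequence that goes from $0$ to $1$ in finitely many steps is approximated by the normalized $r$-round capacities of some sd-2DMBC with large finite alphabets. In particular, the formula of \cite{Ah10b} is not within any constant factor of the capacity, and neither is any rate achieved with a bounded number of rounds.

The main new tool is a channel that gives Eve a random list containing Alice's input. We prove that, under any adaptive block code, the inputs split into those that Eve can decode at little cost and those that still look almost uniform to the public. The choice of this split adapts the density-restoring partitions of \cite{Gp17}. We combine it with known ideas: a key hidden at the end of a pointer path \cite{Bf19}, round elimination \cite{Ni93,Kl07}, and conditioning on past inputs and future outputs \cite{Ka85,Br14}.

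2) We give a regime in which the formula of \cite{Ah10b} remains accurate. Fix a forward DMBC that is regular in the sense of Definition \ref{def-regular}, and let the backward channel be a noiseless public link of $\beta$ bits per use. We prove an upper bound, valid for all protocols, that is within $2^{-c\beta}$ of the two-round rate for large $\beta$. The upper bound of \cite{Ah10a} is off by a term of order $1/\beta$. Our auxiliary variable and rank condition follow the treatment of Cover's relay problem by El Gamal, Gohari and Nair \cite{El22}; see also \cite{Wu19}. In that problem the sender receives no feedback.

3) We give sd-2DMBCs with four-letter alphabets whose capacity equals the upper bound of \cite{Ah10a}. The best $r$-round rate stays below the capacity by $2^{-\Theta(r)}$.

\subsection{Notation}
Logarithms are binary, $h$ is the binary entropy function, and $[N]=\{1,\dots,N\}$. We write $X^n=(X_1,\dots,X_n)$, $X_i^j=(X_i,\dots,X_j)$ and $X_{\cD}=(X_i)_{i\in\cD}$. A Markov chain is written $X\mk Y\mk Z$. Total variation distance is $\|P-Q\|$, and we use Pinsker's inequality in the form $\|P-Q\|^2\le D(P\|Q)$. A conditional divergence is averaged under the law of its first argument. If $X$ takes values in $\cX$ and the event $\cO$ is determined by $G$, the \emph{deficiency} of $X$ on $\cO$ is
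\[
\df_{\cO}(X|G)=\sum_{g\in\cO}P(g)\,\bigl[\log|\cX|-H(X|G=g)\bigr].
\]
It does not decrease when $\cO$ is enlarged or when more variables are added to $G$.

\subsection{Paper organization}
Section \ref{sec-model} gives the model and the known bounds. The results are stated in Section \ref{sec-results} and proved in Section \ref{sec-proofs}. Section \ref{sec-conclusion} lists what remains open.

\section{Model, Definitions, and Existing Results}\label{sec-model}
A 2DMBC consists of a forward DMBC $X_f\to(Y_f,Z_f)$ from Alice to Bob and Eve, and an independent backward DMBC $X_b\to(Y_b,Z_b)$ from Bob to Alice and Eve. All alphabets are finite. Alice and Bob hold independent private randomness $A$ and $B$. They send in alternate rounds, whose lengths are fixed in advance. Each input is a function of the sender's randomness and of the outputs that the sender received in earlier rounds. A party's \emph{view} consists of its randomness and its received outputs. After $n_f$ forward and $n_b$ backward channel uses, the two parties compute keys $S$ and $\hat S$ in a finite set $\mathcal S$.

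\begin{definition}
A protocol is \emph{$(R,\delta)$-secure} if
\[
\log|\mathcal S|\ge (R-\delta)(n_f+n_b),\qquad \Pr(S\ne\hat S)\le\delta,\qquad H(S|\View_E)\ge(1-\delta)\log|\mathcal S| .
\]
The \emph{secret-key capacity} $C$ is the supremum of the rates $R$ for which an $(R,\delta)$-secure protocol exists for every $\delta>0$. The \emph{$r$-round capacity} $C_r$ is defined in the same way, using protocols with at most $r$ rounds.
\end{definition}

This is the definition of \cite{Ah10a}, with the usual near-uniformity of the key made explicit.

\begin{definition}[\cite{Ah10b}]
A DMBC has \emph{independent components} if $P_{YZ|X}=P_{Y|X}P_{Z|X}$. It is \emph{stochastically degraded in favor of $Z$} if $P_{Y|X}$ is the composition of $P_{Z|X}$ with some channel, and in favor of $Y$ if the reverse holds. An \emph{sd-2DMBC} is a 2DMBC in which each DMBC has independent components and is stochastically degraded in one of the two directions.
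\end{definition}

A \emph{public link of $\beta$ bits} is the DMBC with $Y=Z=X\in\{0,1\}^\beta$. It has independent components and is degraded in both directions.

For every 2DMBC, it is shown in \cite{Ah10a} that
\begin{equation}\label{eq-U}
C\le U:=\max\Bigl\{\max_{P_{X_f}}I(X_f;Y_f|Z_f),\ \max_{P_{X_b}}I(X_b;Y_b|Z_b)\Bigr\}.
\end{equation}
For an sd-2DMBC, define
\begin{equation}\label{eq-LA}
L_A=\sup\Bigl\{\frac{n_fI(V;X_f|Z_f)+n_b\max\{0,I(X_b;Y_b)-I(X_b;Z_b)\}}{n_f+n_b}:\ n_fI(V;Y_f|X_f)<n_bI(X_b;Y_b)\Bigr\},
\end{equation}
where the supremum is over $n_f$, $n_b$, the input distributions and $V\mk Y_f\mk(X_f,Z_f)$. Define $L_B$ by exchanging the two directions, and put $R^{iid}=\max\{L_A,L_B\}$. By \cite{Ah10b}, $R^{iid}\le C_2$, and $R^{iid}$ is the capacity under the i.i.d. restriction.

We will use three standard facts.

\emph{Views.} After any $n$ channel uses,
\begin{equation}\label{eq-views}
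I(\View_A;\View_B|\View_E)\le nU .
\end{equation}
Indeed, suppose that Alice sends $X$ when the views are $\mathsf A,\mathsf B,\mathsf E$. Then $I(\mathsf A;\mathsf B|\mathsf E,Z)\le I(\mathsf A;\mathsf B|\mathsf E)$ and $I(\mathsf A;Y|\mathsf B,\mathsf E,Z)\le I(X;Y|Z)$. The same holds when Bob sends.Put $\xi=h(\delta)+\delta\log|\mathcal S|$. By Fano's inequality, $H(S|\hat S)$ and $H(\hat S|S)$ are at most $\xi$. With (\ref{eq-views}) this gives $\log|\mathcal S|=O(n_f+n_b)$, so $\xi/(n_f+n_b)\to0$ as $\delta\to0$. To bound a capacity by $R$, it therefore suffices to prove $H(K|\View_E)\le(n_f+n_b)R+O(\xi)$, where $K$ is either party's key.

\emph{Reconciliation and privacy amplification} \cite{Sl73,Be95,Ah93}. Let $(X^n,Y^n,Z^n)$ be i.i.d. A hash of $Y^n$ with $nH(Y|X)+o(n)$ bits lets the holder of $X^n$ recover $Y^n$ with vanishing error. If both parties know $Y^n$, while Eve knows $Z^n$ and $k$ further bits, they can extract a key of $nH(Y|Z)-k-o(n)$ bits without communicating.

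\emph{The Csisz\'ar sum identity} \cite{Cs78}. For any joint distribution, with $W_t=(F,Z^{t-1},Y_{t+1}^n)$,
\begin{equation}\label{eq-sum}
H(Y^n|F)-H(Z^n|F)=\sum_{t=1}^n\bigl[H(Y_t|W_t)-H(Z_t|W_t)\bigr].
\end{equation}

\section{Statement of Main Results}\label{sec-results}
\subsection{Arbitrary trade-offs between rate and rounds}
The sequence $C_1,C_2,\dots$ is nondecreasing and bounded by $U$. If both DMBCs are degraded in favor of Eve, then $C_1=0$. The first theorem shows that any such behavior can be approximated.

\begin{theorem}\label{thm-profile}
Let $0=c_1\le c_2\le\dots\le c_{m+1}=1$, and let $c_r=1$ for $r>m+1$. For every $\epsilon>0$ and every integer $\sigma\ge1$, there is an sd-2DMBC with $U>0$ such that
\[
|C_r/U-c_r|\le\epsilon\qquad\text{for all } r\ge1 .
\]
Its forward DMBC is degraded in favor of Eve. Its backward DMBC is a public link whose capacity is $\sigma$ times the Shannon capacity of the channel from Alice to Bob. The alphabets are finite and depend on the parameters.
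\end{theorem}

\begin{corollary}
For every $r\ge2$ and $\epsilon>0$, there is an sd-2DMBC with $U>0$ and
\[
R^{iid}\le C_r\le\epsilon U,\qquad C_{r+1}\ge(1-\epsilon)U .
\]
\end{corollary}

With free public discussion, the same forward DMBC would give the rate $U$ in two rounds. The need for many rounds therefore comes from the finite speed of the backward link. It persists when that link is faster than the forward channel by any prescribed factor.

\subsection{The secret-key capacity with a fast backward link}
The situation changes if the forward DMBC is fixed first and the link is then made fast.

\begin{definition}\label{def-regular}
A DMBC $X\to(Y,Z)$ with independent components and $|\cX|\ge2$ is \emph{regular} if:
\begin{enumerate}
\item all entries of the matrices $P_{Y|X}$ and $P_{Z|X}$ are positive;
\item each of these matrices has linearly independent rows, where rows are indexed by inputs;
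\item no two columns of $P_{Y|X}$ are proportional;
\item $I(X;Y|Z)$ is maximized by an input distribution with full support.
\end{enumerate}
\end{definition}

The third condition can always be met by merging outputs, which does not change any capacity. For binary inputs the fourth condition follows from the first two. For an input distribution $p$, write $I_p=I(X;Y|Z)$ and $H_p=H(Y|X)$. Define
\begin{equation}\label{eq-Rbeta}
R_\beta=\max_p\frac{I_p}{1+H_p/\beta}.
\end{equation}
This is the value of (\ref{eq-LA}) at $V=Y_f$ when the backward DMBC is a public link of $\beta$ bits.

\begin{theorem}\label{thm-fast}
Let the forward DMBC be regular, and let the backward DMBC be a public link of $\beta$ bits. There are constants $c>0$ and $\beta_0$, depending only on the forward DMBC, such that for all $\beta\ge\beta_0$,
\[
R_\beta\le C_2\le C\le R_\beta+2^{-c\beta}.
\]
\end{theorem}

Degradedness is not needed here. When it holds, the theorem gives $0\le C-R^{iid}\le2^{-c\beta}$. Since $U-R_\beta=\Theta(1/\beta)$ and $C$ is nondecreasing in $\beta$, it also shows that (\ref{eq-U}) is strict for every finite $\beta$.

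\begin{corollary}
Let the forward components be binary symmetric channels with crossover probabilities $\alpha_1$ to Bob and $\alpha_2$ to Eve, both in $(0,\frac12)$. With a backward public link of $\beta$ bits, as $\beta\to\infty$,
\[
C=\frac{h(\alpha_1+\alpha_2-2\alpha_1\alpha_2)-h(\alpha_1)}{1+h(\alpha_1)/\beta}+O(2^{-c\beta}).
\]
\end{corollary}

\subsection{Small alphabets that need unboundedly many rounds}
Fix $\alpha\in(0,\frac12)$. Consider the DMBC with input $(a,x)\in\{0,1\}^2$ that gives $(a,x\oplus E)$ to the legitimate receiver and $(a,x\oplus E')$ to Eve. The noise bits $E$ and $E'$ are independent and Bernoulli($\alpha$). Using this DMBC in both directions gives an sd-2DMBC in which all four component channels are identical.

\begin{theorem}\label{thm-small}
For this sd-2DMBC, $C=U=h(2\alpha(1-\alpha))-h(\alpha)$. For every $r\ge1$,
\[
U\bigl(1-h(\alpha)^{r-1}\bigr)\le C_r\le U\bigl(1-\gamma^{-r}\bigr),\qquad\text{where }\ \gamma=\frac8U+\frac2{U^2\alpha^2}.
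\]
\end{theorem}

\section{Proofs}\label{sec-proofs}
\subsection{Proof of Theorem \ref{thm-profile}}
\subsubsection{The channels}
Fix positive integers $L$, $N$ and a \emph{depth} $d$. Put $\cX^{(d)}=\cY^{(d)}=\{0,1\}^L$. For $k=d,\dots,1$, define
\[
\begin{array}{lll}
\cX^{(k-1)}=(\cX^{(k)})^N, & \cY^{(k-1)}=[N]\times\cY^{(k)}, & k\text{ odd},\\[2pt]
\cX^{(k-1)}=[N]\times\cX^{(k)},\quad & \cY^{(k-1)}=(\cY^{(k)})^N, & k\text{ even}.
\end{array}
\]
In a pair of level $k-1$, one member is thus a table of $N$ entries. The other is a \emph{pointer} $j_k$ together with a single entry. The single entry and entry $j_k$ of the table form a pair of level $k$. Iterating from a pair $(x,y)$ of level $0$ gives a \emph{path} $(j_1,\dots,j_d)$ and finally two $L$-bit strings. A pair of any level \emph{matches} if its two final strings are equal, and that string is its \emph{value}. Bob will hold the odd pointers and Alice the even ones.

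Let $\mu_k$ be the uniform distribution on matching pairs of level $k$. The following properties follow by induction on the level.
\begin{itemize}
\item[(P1)] Every symbol matches exactly a fraction $2^{-L}$ of the opposite alphabet, so $\mu_k$ has uniform marginals. Under $\mu_{k-1}$, given the table, the pointer is uniform and the single entry follows the conditional law of $\mu_k$ given the selected entry. Hence, under $\mu_k$, the remaining pointers and the value are independent and uniform.
\item[(P2)] The pairs of level $0$ whose path begins with a given $j^k$ form a product set. On this set, the pair of level $k$ consists of a fixed block of coordinates of $x$ and a fixed block of coordinates of $y$. Hence the matching pairs with a given path and value form a product set, and the value is determined by $x$ and the path.
\end{itemize}

The \emph{pointer channel of depth $d$} has input $X\in\cX^{(0)}$. Bob's output $Y$ is uniform among the symbols that match $X$. We denote the path of $(X,Y)$ by $\Gamma=(J_1,\dots,J_d)$ and its value by $V$. Eve's output is $Z=(Y',\Lambda)$. Here $Y'$ is a second uniform symbol matching $X$. The list $\Lambda$ has $2^{2L}$ entries: $X$ is placed at a uniform position, and the other entries are independent uniform \emph{decoys}. Given $X$, the variables $Y$, $Y'$ and $\Lambda$ are independent. This DMBC has independent components and is degraded in favor of Eve.

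By (P1), $I(X;Y)\le L$ for every input distribution. Alice can also send $L$ bits without error. She sets all her pointers to $1$ and all her $L$-bit strings to the message, so that Bob knows the path and reads the value. The channel to Bob thus has Shannon capacity $L$.

Now choose depths $d_1,\dots,d_\ell\in[m]$ and a power of two $L\ge20m\sigma16^m$. Put
\[
N=L^4,\qquad w=m\log N,\qquad \kappa_r=|\{j:d_j<r\}| .
\]
A path has at most $w$ bits, and $2m+2\le w\le L-1$. The forward DMBC consists of $\ell$ independent pointer channels in parallel, with depths $d_1,\dots,d_\ell$. The backward DMBC is a public link of $\sigma\ell L$ bits.

\begin{proposition}\label{prop-main}
For this sd-2DMBC, $U\le\ell L$, and for every $r\ge1$,
\[
\kappa_rL-3\ell w\le C_r\le\kappa_rL+2\ell w .
\]
\end{proposition}

Theorem \ref{thm-profile} follows from the proposition. Take $\ell>2/\epsilon$ and choose the depths so that $\kappa_r=\lfloor c_r\ell\rfloor$. Then let $L\to\infty$. We have $w/L\to0$ and $C_{m+1}\le U\le\ell L$, so $C_r/U\to\kappa_r/\ell$ uniformly in $r$.

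The bound $U\le\ell L$ holds because $I(X;Y|Z)\le I(X;Y)$ for independent components. It remains to prove the two bounds on $C_r$.

\subsubsection{The lower bound}
In the first round Alice sends $n$ independent uniform inputs. The parties keep only the pointer channels of depth less than $r$. In round $k+1$, the holder of the $k$th pointers sends them; this party can locate them because the earlier pointers are known. Both directions carry at least $\ell L$ bits per use without error, so these rounds take at most $nw/L+m$ channel uses. Both parties then know the values. Eve learns at most the paths from the later rounds.

We claim that, for one pointer channel with uniform input,
\begin{equation}\label{eq-secret}
H(V|\Lambda,Y',\Gamma)\ge L-w-2 .
\end{equation}
Let $\Theta$ be the position of $X$ in $\Lambda$. It is uniform and independent of $\Lambda$. Since $I(\Theta;Y'|\Lambda)\le L$, we have $H(\Theta|\Lambda,Y',\Gamma)\ge 2L-L-w$.

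Call an entry of $\Lambda$ plausible if it matches $Y'$ and has the string $V$ in the block addressed by $\Gamma$. The true entry is plausible. With probability $1-1/N$, the first pointer of $Y'$ differs from $J_1$. In that case the two conditions concern different entries of a decoy's top table, so each decoy is plausible with probability $2^{-2L}$. The expected number of plausible entries is then at most $2$. Therefore $H(\Theta|\Lambda,Y',\Gamma,V)\le1+2L/N\le2$. Subtracting the two bounds gives (\ref{eq-secret}).

Privacy amplification now yields
\[
C_r\ge\frac{\kappa_r(L-w-2)}{1+w/L}\ge\kappa_rL-3\ell w .
\]

\subsubsection{Two lemmas}
The upper bound must cover inputs that are far from uniform. The first lemma describes the effect of Eve's lists on arbitrary inputs.

\begin{lemma}\label{lem-list}
Let $X^n$ and $\Pi$ be arbitrary finite random variables, with $X_i\in\cX_i$. Let $\Lambda_i$ be a list of $2^\theta$ entries that has $X_i$ at a uniform position and uniform decoys elsewhere. Assume that all positions and decoys are independent of each other and of $(X^n,\Pi)$. Then there is a set $\cD\subseteq[n]$, determined by $(X^n,\Pi)$, such that
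\begin{align}
H(\cD,X_{\cD}|\Pi,\Lambda^n)&\le2n,\label{eq-list1}\\
\E\sum_{i\notin\cD}\log|\cX_i|-H(X^n|\Pi,\cD,X_{\cD})&\le(\theta+1)n.\label{eq-list2}
\end{align}
\end{lemma}

\begin{IEEEproof}
For a fixed set $\cT\subseteq[n]$, let $P_{\cT}(\cdot|\pi)$ be the law of $X_{\cT}$ given $\Pi=\pi$. Put
\[
\rho_{\cT}(x)=P_{\cT}(x_{\cT}|\Pi)\prod_{i\in\cT}|\cX_i|,\qquad \rho_\emptyset=1 .
\]
Let $\cD$ maximize $2^{-\theta|\cT|}\rho_{\cT}(X^n)$ over $\cT$, with ties broken by a fixed rule.

Given $(\Pi,\cD,\Lambda^n)$, a \emph{candidate} is a choice of one position in each list $\Lambda_i$, $i\in\cD$. It gives a tuple $x_{\cD}$. Call it admissible if
\[
\rho_{\cD}(x)\ge2^{\theta|\cT|}\rho_{\cD\setminus\cT}(x)\qquad\text{for all }\cT\subseteq\cD .
\]
The true candidate is admissible, by the maximality of $\cD$.

Condition on $(X^n,\Pi)$ and the true positions, and consider a candidate whose positions are wrong exactly on $\cT$. Its entries on $\cT$ are independent and uniform. Hence the mean of $\rho_{\cD}(x)$ is $\rho_{\cD\setminus\cT}(X^n)>0$. By Markov's inequality, the candidate is admissible with probability at most $2^{-\theta|\cT|}$. There are at most $2^{\theta|\cT|}$ such candidates. Summing over $\cT$, the expected number of admissible candidates is at most $2^n$. Thus $H(X_{\cD}|\Pi,\cD,\Lambda^n)\le n$, and $H(\cD)\le n$ gives (\ref{eq-list1}).

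Comparing $\cD$ with $\cT=[n]$ in the maximization gives
\[
-\log P_{[n]}(X^n|\Pi)\ge-\log P_{\cD}(X_{\cD}|\Pi)+\sum_{i\notin\cD}\log|\cX_i|-\theta n .
\]
Also, $2^{-n}P_{\cT}(x_{\cT}|\pi)$ is a probability distribution on pairs $(\cT,x_{\cT})$. Entropy is at most cross-entropy, so
\[
H(\cD,X_{\cD}|\Pi)\le n-\E\log P_{\cD}(X_{\cD}|\Pi).
\]
Take expectations in the first inequality and use $H(X^n|\Pi)=H(\cD,X_{\cD}|\Pi)+H(X^n|\Pi,\cD,X_{\cD})$. This gives (\ref{eq-list2}).
\end{IEEEproof}

The second lemma is a round-elimination bound for one use of a pointer channel. Alice's choice of the input distribution counts as part of her first message.

\begin{lemma}\label{lem-pointer}
Let $X$ be an arbitrarily distributed input to the pointer channel of depth $d$, with output $Y$, path $\Gamma$ and value $V$. Let $1\le s\le d$. Let $G_1,\dots,G_s$ be finite random variables, each determining the previous one, such that $G_1\mk X\mk Y$ and, for $k\ge2$,
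\[
G_k\mk(G_{k-1},X)\mk Y\quad(k\text{ odd}),\qquad G_k\mk(G_{k-1},Y)\mk X\quad(k\text{ even}).
\]
Let $\cO_1\supseteq\dots\supseteq\cO_s$ be events, with $\cO_k$ determined by $G_k$. Suppose that $\df_{\cO_k}(X|G_k,\Gamma)\le\Delta$ for odd $k$ and $\df_{\cO_k}(Y|G_k,\Gamma)\le\Delta$ for even $k$. Then
\[
\df_{\cO_s}(V|G_s,\Gamma)\le1+2L\,4^s\sqrt{\Delta/N}.
\]
\end{lemma}

\begin{IEEEproof}
For two laws $P,Q$ of a pair $(T,W)$, where $Q_T$ has full support, the triangle inequality gives
\begin{equation}\label{eq-cond}
\E_P\|P_{W|T}-Q_{W|T}\|=\|P-P_TQ_{W|T}\|\le2\|P-Q\| .
\end{equation}
Let $(X^{(k)},Y^{(k)})$ be the pair of level $k$. Put $\epsilon_0=0$ and
\[
\epsilon_k=\E\bigl[1_{\cO_k}\,\|P_{X^{(k)}Y^{(k)}|G_k,J^k}-\mu_k\|\bigr].
\]
We show that
\begin{equation}\label{eq-rec}
\epsilon_k\le4\epsilon_{k-1}+2\sqrt{\Delta/N}.
\end{equation}
Let $k$ be odd; for even $k$, exchange $X$ and $Y$ throughout. Put $F=(G_k,J^{k-1})$ and
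\[
\eta=\E\bigl[1_{\cO_k}\,\|P_{Y^{(k-1)}|F,X^{(k-1)}}-\mu_{k-1}(\cdot|X^{(k-1)})\|\bigr].
\]

First we prove $\eta\le2\epsilon_{k-1}$. For $k=1$ we have $\eta=0$. For $k\ge2$, the Markov chains imply that the law of $(X,Y,G_k)$ has the form
\[
f(x,g_k)\,f'(y,g_{k-1})\,1\{x\text{ matches }y\}.
\]
By (P2), fixing $J^{k-1}$ multiplies $f$ by a function of $x$ and $f'$ by a function of $y$. The matching condition then involves only the blocks $x^{(k-1)}$ and $y^{(k-1)}$. Summing over the other coordinates shows that
\[
G_k\mk(G_{k-1},J^{k-1},X^{(k-1)})\mk Y^{(k-1)} .
\]
So $F$ may be replaced by $(G_{k-1},J^{k-1})$ in the conditional law defining $\eta$. Enlarging $\cO_k$ to $\cO_{k-1}$ and applying (\ref{eq-cond}) gives $\eta\le2\epsilon_{k-1}$.

Next fix $F=f$. Keep the true conditional law of the table $X^{(k-1)}$, and redraw $Y^{(k-1)}$ from $\mu_{k-1}(\cdot|X^{(k-1)})$. Averaged over $f$ on $\cO_k$, this changes the law of the pair by $\eta$ in total variation. Put $\Delta_f=\log|\cX^{(0)}|-H(X|F=f)$. The table is a block of coordinates of $X$. By subadditivity of entropy, the divergences of its $N$ entries from the uniform law sum to at most $\Delta_f$.

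After redrawing, $J_k$ is uniform and independent of the table, by (P1). Pinsker's inequality and concavity of the square root then show that the law of $(J_k,X^{(k)},Y^{(k)})$ is within $\sqrt{\Delta_f/N}$ of the product of the uniform law and $\mu_k$. Also $\sum_{f\in\cO_k}P(f)\Delta_f=\df_{\cO_k}(X|F)\le\Delta$. Applying (\ref{eq-cond}) with $T=J_k$ and averaging gives $\epsilon_k\le2(\eta+\sqrt{\Delta/N})$. This proves (\ref{eq-rec}).

It follows that $\epsilon_s\le4^s\sqrt{\Delta/N}$. Under $\mu_s$, the value is uniform and independent of the remaining pointers. By (\ref{eq-cond}), the distance of $P_{V|G_s,\Gamma}$ from uniform, averaged on $\cO_s$, is at most $2\epsilon_s$. Finally, a law on $\{0,1\}^L$ at distance $\tau$ from uniform has entropy at least $L-\tau L-1$, by coupling and Fano's inequality.
\end{IEEEproof}

\subsubsection{The upper bound}
For $r>m$ we have $C_r\le U\le\ell L=\kappa_rL$. So fix a protocol with $r\le m$ rounds, some of which may be empty. Let $K$ be the key of the party who sends in round $r$. Put $K_r=K$, and let $K_k$ be constant for $k<r$.

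Each forward channel use consists of $\ell$ uses of pointer channels, which we call \emph{letters}. Number the letters $1,\dots,n$ in order of time, where $n=\ell n_f$. Letter $i$ has input $X_i$, output $Y_i$, list $\Lambda_i$, path $\Gamma_i$ and value $V_i$. Let $\nu_k$ be the number of letters sent in the first $k$ rounds. Put $\bar n=\ell(n_f+n_b)$, and take $\delta$ so small that $\xi\le\bar n$.

\medskip\noindent\textbf{Step 1: a public record.}
We define a record $\Pi_k$ after each round, starting from a constant $\Pi_0$. If round $k$ is Bob's, $\Pi_k$ consists of $\Pi_{k-1}$ and his message. If it is Alice's, apply Lemma \ref{lem-list} to $(X^{\nu_k},\Pi_{k-1})$ with $\theta=2L$. This gives a set $\cD_k$, and we put $\Pi_k=(\Pi_{k-1},\cD_k,X_{\cD_k})$. The added part is a function of $(A,\Pi_{k-1})$. The lemma applies because the randomness of Eve's lists never affects the inputs or the record. Eve sees Bob's messages, so (\ref{eq-list1}) gives
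\begin{equation}\label{eq-record}
H(K|\View_E)\le H(K|\Pi_r)+2rn .
\end{equation}

The law of $(A,B,Y^{\nu_k},\Pi_k)$ is
\begin{equation}\label{eq-factor}
P(a)P(b)\,\chi_A(a,\pi)\,\chi_B(b,y^{\nu_k},\pi)\prod_{i\le\nu_k}P\bigl(y_i\,|\,x_i(a,\pi)\bigr).
\end{equation}
Here $\chi_A$ and $\chi_B$ indicate that each party's parts of $\pi$ are those that the party would compute. Put $\Xi_k=(\Gamma^{\nu_k},V^{\nu_k})$, so that $H(\Xi_k)\le n(L+w)$. By (P2), fixing $\Xi_k$ restricts each pair $(x_i,y_i)$ to a product set on which $P(y_i|x_i)$ is constant. Hence
\begin{equation}\label{eq-sep}
A\mk(\Pi_k,\Xi_k)\mk(B,Y^{\nu_k}).
\end{equation}
In particular, the two keys are independent given $(\Pi_r,\Xi_r)$. Thus $H(K_k|\Pi_k,\Xi_k)\le\xi$ for every $k$, and
\begin{equation}\label{eq-chain}
H(K|\Pi_r)\le nw+\sum_{i=1}^nI(K;V_i|\Pi_r,\Gamma^n,V^{i-1})+\xi .
\end{equation}

\medskip\noindent\textbf{Step 2: a protocol for each letter.}
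Let letter $i$ be sent in round $t$. For $t\le k\le r$, define
\[
G_{i,k}=\bigl(\Pi_k,\ K_k,\ X^{i-1},\ Y_{i+1}^{\nu_k},\ (\Gamma_j)_{j\le\nu_k,\,j\ne i}\bigr).
\]
Let $\cO_{i,k}$ be the event that $i$ belongs to none of the sets $\cD_j$ with $j\le k$. We check that $G_{i,t},\dots,G_{i,r}$ satisfy the Markov chains of Lemma \ref{lem-pointer} for the pair $(X_i,Y_i)$.

The noise of letter $i$ is not used to generate $G_{i,t}$, so $G_{i,t}\mk X_i\mk Y_i$. Now fix $G_{i,k-1}$ for some $k>t$, and consider (\ref{eq-factor}) for round $k-1$. For $j<i$, the input $x_j$ is fixed, so the channel factor and the path constraint of letter $j$ involve only $y_j$. For $j>i$, the output $y_j$ is fixed, so they involve only $a$. The only factor that couples $a$ with $(b,y^i)$ is therefore $P(y_i|x_i)$. Consequently,
\[
A\mk(G_{i,k-1},X_i)\mk Y_i\qquad\text{and}\qquad(B,Y^{i-1})\mk(G_{i,k-1},Y_i)\mk X_i .
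\]
If round $k$ is Alice's, $G_{i,k}$ is generated from $(A,G_{i,k-1})$ and fresh channel noise. If it is Bob's, $G_{i,k}$ is a function of $(B,Y^i,G_{i,k-1})$. This gives the required chains.

\medskip\noindent\textbf{Step 3: the total deficiency.}
Put $\Delta_{i,k}=\df_{\cO_{i,k}}(X_i|G_{i,k},\Gamma_i)$ if round $k$ is Alice's, and $\Delta_{i,k}=\df_{\cO_{i,k}}(Y_i|G_{i,k},\Gamma_i)$ if it is Bob's. We claim that
\begin{equation}\label{eq-budget}
\sum_{i\le\nu_k}\Delta_{i,k}\le5\sigma L\bar n\qquad\text{for every }k .
\end{equation}

For a round of Alice,
\begin{align*}
\sum_{i\le\nu_k}\Delta_{i,k}
&\overset{(a)}{\le}\E\sum_{i\le\nu_k,\,i\notin\cD_k}\log|\cX_i|-H(X^{\nu_k}|\Pi_k,\Xi_k,K_k,Y^{\nu_k})\\
&\overset{(b)}{\le}\E\sum_{i\le\nu_k,\,i\notin\cD_k}\log|\cX_i|-H(X^{\nu_k}|\Pi_k)+n(L+w)+\xi\\
&\overset{(c)}{\le}n(2L+1)+n(L+w)+\xi .
\end{align*}
In (a) we enlarge $\cO_{i,k}$ to the event $\{i\notin\cD_k\}$, add conditioning, and use the chain rule; the inputs in $\cD_k$ are determined by $\Pi_k$. In (b), removing $K_k$ costs at most $\xi$, removing $Y^{\nu_k}$ then costs nothing by (\ref{eq-sep}), and removing $\Xi_k$ costs at most $n(L+w)$. Inequality (c) is (\ref{eq-list2}).

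For a round of Bob,
\begin{align*}
\sum_{i\le\nu_k}\Delta_{i,k}
&\overset{(a)}{\le}\sum_{i\le\nu_k}\log|\cY_i|-H(Y^{\nu_k}|A,\Pi_k,\Xi_k,K_k)\\
&\overset{(b)}{\le}\sum_{i\le\nu_k}\log|\cY_i|-H(Y^{\nu_k}|A)+\sigma\ell Ln_b+n(L+w)+\xi\\
&\overset{(c)}{\le}nL+\sigma\ell Ln_b+n(L+w)+\xi .
\end{align*}
In (a) we drop the event, add conditioning, and use the chain rule in reverse order; the inputs are functions of $(A,\Pi_k)$. Inequality (b) holds because $\Pi_k$ is a function of $A$ and Bob's messages, which have at most $\sigma\ell Ln_b$ bits. Inequality (c) follows from $H(Y_i|A,B,Y^{i-1})=\log|\cY_i|-L$.

Since $w+1\le L$ and $\xi\le\bar n$, both bounds imply (\ref{eq-budget}).

\medskip\noindent\textbf{Step 4: summing over the letters.}
There are $\kappa_rn_f$ letters of depth less than $r$. Each contributes at most $L$ to the sum in (\ref{eq-chain}).

Let letter $i$ have depth at least $r$. Outside $\cO_{i,r}$, the record contains $X_i$, so $V_i$ is determined by $(\Pi_r,\Gamma_i)$. Moreover, $(G_{i,r},\Gamma_i)$ determines $(K,\Pi_r,\Gamma^n,V^{i-1})$. Therefore
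\[
I(K;V_i|\Pi_r,\Gamma^n,V^{i-1})\le\df_{\cO_{i,r}}(V_i|G_{i,r},\Gamma_i)\le1+2L\,4^m\sqrt{\Delta_i/N},\qquad\Delta_i:=\sum_k\Delta_{i,k}.
\]
The last step is Lemma \ref{lem-pointer}. It applies because the number $r-t+1$ of messages is at most the depth.

By (\ref{eq-budget}) and the Cauchy--Schwarz inequality, $\sum_i\sqrt{\Delta_i}\le\bar n\sqrt{5m\sigma L}$. The letters of depth at least $r$ thus contribute at most
\[
n+\bar n\sqrt{20m\sigma16^m/L}\le2\bar n .
\]
Substituting in (\ref{eq-chain}) and (\ref{eq-record}) gives
\[
H(K|\View_E)\le\kappa_rn_fL+\bar n(w+2m+2)+\xi\le(n_f+n_b)(\kappa_rL+2\ell w)+\xi .
\]
This proves Proposition \ref{prop-main} and Theorem \ref{thm-profile}.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm-fast}}
For the lower bound, Alice sends $n$ i.i.d. inputs with law $p$. Bob returns a hash of $Y^n$ in $nH_p/\beta+o(n)$ link uses. Privacy amplification gives $nI_p-o(n)$ key bits, so $C_2\ge R_\beta$.

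The upper bound rests on two single-letter inequalities.

\begin{lemma}\label{lem-single}
Fix a regular DMBC and $\eta>0$. There are $c_1\in(0,1]$ and $c_2>0$ with the following properties. Let $Q$ be the law of $(X,Y,Z)$ induced by any input distribution $q$ with $\min_xq(x)\ge\eta$.
\begin{itemize}
\item[(i)] If $P$ is the law induced by any input distribution $p$, then
\[
D(P_{Y|Z}\|Q_{Y|Z})\ge c_1D(P_{YZ}\|Q_{YZ}).
\]
\item[(ii)] If $(X,Y)$ has an arbitrary law $P$, and $Z$ is drawn from $X$ through Eve's channel independently of $Y$, then
\[
\phi(P):=I(X;Y|Z)+D(P_{Z|Y}\|Q_{Z|Y})\ge c_2\bigl(1-\max_yP(y)\bigr).
\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We write $\gtrsim$ for an inequality up to a positive factor that depends only on the DMBC and $\eta$.

(i) For each $z$, the laws $P_{Y|z}$ and $Q_{Y|z}$ are the images of $P_{X|z}$ and $Q_{X|z}$ under Bob's channel. Pinsker's inequality and the rank condition give $D(P_{Y|z}\|Q_{Y|z})\gtrsim\|P_{X|z}-Q_{X|z}\|^2$. Eve's matrix is positive, so the prior $p(x)\propto P(x|z)/P(z|x)$ is a Lipschitz function of $P_{X|z}$. Hence
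\[
D(P_{Y|Z}\|Q_{Y|Z})\gtrsim\|p-q\|^2\gtrsim D(p\|q)\ge D(P_{YZ}\|Q_{YZ}),
\]
where the second step uses $\min_x q(x)\ge\eta$.

(ii) Let $y_0$ and $y_1$ be the most likely and second most likely outputs under $P$. Since $P(y_1)\ge(1-P(y_0))/|\cY|$, it suffices to prove $\phi(P)\gtrsim P(y_1)$ when $P(y_1)>0$. No two columns of Bob's matrix are proportional. So the posteriors $Q_{X|y}$ are at pairwise distance at least $3\tau$, for some $\tau>0$ that does not depend on $q$.

Suppose that $\|P_{X|y}-Q_{X|y}\|\ge\tau$ for $y=y_0$ or $y=y_1$. Then Pinsker's inequality and the rank condition on Eve's matrix give $D(P_{Z|Y}\|Q_{Z|Y})\gtrsim P(y_1)$.

Otherwise $\|P_{X|y_0}-P_{X|y_1}\|\ge\tau$, and Pinsker's inequality gives $I(X;Y)\ge P(y_1)\tau^2/2$. Eve's channel is a degraded erasure channel with erasure probability $e=\sum_z\min_xP(z|x)>0$. Thus $I(Y;Z)\le(1-e)I(X;Y)$, and $I(X;Y|Z)\ge e\,I(X;Y)\gtrsim P(y_1)$.
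\end{IEEEproof}

\medskip\noindent\textbf{Step 1: the reference law.}
Put $\lambda=R_\beta/\beta$, so $0<\lambda\le U/\beta$. By (\ref{eq-Rbeta}), $\max_p(I_p-\lambda H_p)=R_\beta$. Let $q$ be a maximizer, with induced law $Q$.

If $q$ has full support, stationarity says that $\E[-\log Q(Y|Z)\,|\,X=x]-(1+\lambda)H(Y|X=x)$ does not depend on $x$. Averaging over any $p$ then gives
\begin{equation}\label{eq-kkt}
I_p-\lambda H_p=(I_q-\lambda H_q)-D(P_{Y|Z}\|Q_{Y|Z}).
\end{equation}
The same identity holds at $\lambda=0$ for the full-support maximizer $p^*$ of $I_p$. By Lemma \ref{lem-single}(i) and the rank condition, $p^*$ is then the only maximizer of $I_p$. Hence $q\to p^*$ as $\beta\to\infty$. For large $\beta$, we may therefore use (\ref{eq-kkt}), and Lemma \ref{lem-single} with $\eta=\min_xp^*(x)/2$.

\medskip\noindent\textbf{Step 2: the key and the feedback.}
Consider any protocol and put $n=n_f$. Let $M$ be all of Bob's messages and $M_{<t}$ those sent before the $t$th forward use. Let $K$ be Bob's key, and define
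\[
F=(B,M,K),\qquad T_t=(B,Y^{t-1},Z^{t-1}).
\]
Then $F$ is a function of $(B,Y^n)$, and $M_{<t}$ is a function of $T_t$. The chain rule gives
\begin{align*}
I(A;B,Y^n,Z^n)&=\sum_tI(X_t;Y_t,Z_t|T_t),\\
I(A;Z^n,M)&\ge\sum_t\bigl[H(Z_t|Z^{t-1},M_{<t})-H(Z_t|X_t)\bigr]\ge\sum_tI(X_t;Z_t|T_t).
\end{align*}
The difference of the left sides is $I(A;B,Y^n|Z^n,M)$, which is at least $I(A;K|Z^n,M)+I(A;Y^n|Z^n,F)$. Since $H(K|A,M)\le\xi$, we obtain
\begin{equation}\label{eq-key}
H(K|\View_E)\le\sum_tI(X_t;Y_t|Z_t,T_t)-I(A;Y^n|Z^n,F)+\xi .
\end{equation}
The link carries $n_b\beta$ bits, so
\begin{equation}\label{eq-fb}
n_b\beta\ge I(M;Y^n|A,B)\ge\sum_tH(Y_t|X_t)-H(Y^n|A,F)-\xi .
\end{equation}

Subtract $\lambda$ times (\ref{eq-fb}) from (\ref{eq-key}), and note that $\lambda\beta=R_\beta$. Given $T_t$, the triple $(X_t,Y_t,Z_t)$ follows the DMBC with some input distribution. Thus (\ref{eq-kkt}) and Lemma \ref{lem-single}(i) apply to it, and
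\begin{equation}\label{eq-lag}
H(K|\View_E)\le(n+n_b)R_\beta-c_1\bar D-I(A;Y^n|Z^n,F)+\lambda H(Y^n|A,F)+(1+\lambda)\xi ,
\end{equation}
where
\[
\bar D=\sum_tD(P_{Y_tZ_t|T_t}\|Q_{YZ})=D(P_{Y^nZ^n|B}\|Q_{YZ}^n).
\]

\medskip\noindent\textbf{Step 3: single-letterization.}
Put $W_t=(F,Z^{t-1},Y_{t+1}^n)$. The inputs are functions of $(A,F)$, and Eve's noise does not affect Alice or Bob. Hence $Z_t\mk X_t\mk(Y_t,W_t)$, and
\begin{equation}\label{eq-resid}
H(Y^n|A,F)=H(Y^n|A,F,Z^n)\le\sum_tH(Y_t|X_t,Z_t,W_t).
\end{equation}
The chain rule for divergence gives $D(P_{Z^n|Y^nB}\|Q^n_{Z|Y})\le\bar D$. Therefore
\begin{align*}
H(Z^n|Y^n,F)=H(Z^n|Y^n,B)&\ge\sum_t\E[-\log Q(Z_t|Y_t)]-\bar D\\
&=\sum_t\bigl[H(Z_t|Y_t,W_t)+D(P_{Z_t|Y_tW_t}\|Q_{Z|Y})\bigr]-\bar D .
\end{align*}
Adding (\ref{eq-sum}) gives
\[
H(Y^n|Z^n,F)\ge\sum_t\bigl[H(Y_t|Z_t,W_t)+D(P_{Z_t|Y_tW_t}\|Q_{Z|Y})\bigr]-\bar D .
\]
Subtracting (\ref{eq-resid}), we obtain
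\begin{equation}\label{eq-phi}
\bar D+I(A;Y^n|Z^n,F)\ge\sum_t\E\,\phi(P_{X_tY_t|W_t}).
\end{equation}

Put $c_3=c_1c_2$. Since $c_1\le1$, substituting (\ref{eq-resid}), (\ref{eq-phi}) and Lemma \ref{lem-single}(ii) in (\ref{eq-lag}) gives
\[
H(K|\View_E)\le(n+n_b)R_\beta+n\max_{P_Y}\Bigl[\lambda H(Y)-c_3\bigl(1-\max_yP(y)\bigr)\Bigr]+(1+\lambda)\xi .
\]
For any function $f$, we have $H(Y)-\E f(Y)\le\log\sum_y2^{-f(y)}$. Take $f=0$ at the most likely output and $f=c_3/\lambda$ elsewhere. The maximum above is then at most $\lambda\log(1+|\cY|2^{-c_3/\lambda})$. Since $\lambda\le U/\beta$, this is at most $2^{-c_3\beta/U}$ for large $\beta$. The theorem follows with $c=c_3/U$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm-small}}
For any input, $I(X;Y|Z)=H(Y|Z)-h(\alpha)\le H(E\oplus E')-h(\alpha)$. Equality holds for the uniform input. This gives the stated value of $U$.

\medskip\noindent\textbf{Lower bound.}
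We use block-Markov chaining. Round $k$ has $n\,h(\alpha)^{k-1}+o(n)$ channel uses. In every round the $x$-bits are independent and uniform. The $a$-bits of round $k+1$ carry a hash of the noisy bits received in round $k$, so the sender of round $k$ can recover those bits. Privacy amplification gives $U$ key bits per use for each round except the last. Hence
\[
C_r\ge U\,\frac{1-h(\alpha)^{r-1}}{1-h(\alpha)^r}\ge U\bigl(1-h(\alpha)^{r-1}\bigr).
\]
Letting $r\to\infty$ and using (\ref{eq-U}) gives $C=U$.

\medskip\noindent\textbf{Upper bound.}
Consider a protocol with round lengths $n_1,\dots,n_r$ and total length $n$. We show that a round can yield nearly $U$ bits per use only if the later rounds are not much shorter.

Fix $t$. By symmetry, assume that Alice sends in round $t$. Let $\mathsf A,\mathsf B,\mathsf E$ be the three views before this round. Let $\mathbf Y,\mathbf Z$ be its outputs and $\mathbf E,\mathbf E'$ its noise sequences. Let $O$ be all outputs that Alice and Bob receive later, so $H(O)\le2n_{>t}$. Alice's key $K$ is a function of $(\mathsf A,O)$, and Bob's key is a function of $(\mathsf B,\mathbf Y,O)$. With $F=(K,O)$,
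\begin{equation}\label{eq-three}
H(K|\View_E)\le H(F|\mathsf E,\mathbf Z)=\bigl[I(F;\mathbf Y|\mathsf E)-I(F;\mathbf Z|\mathsf E)\bigr]+I(F;\mathsf B|\mathsf E,\mathbf Y)+H(F|\mathsf B,\mathsf E,\mathbf Y).
\end{equation}
The last term is at most $H(O)+\xi$. Since $\mathbf Y\mk\mathsf A\mk(\mathsf B,\mathsf E)$, the middle term is at most $I(\mathsf A;\mathsf B|\mathsf E)+H(O)$. By (\ref{eq-views}), this is at most $Un_{<t}+H(O)$.

The pairs $(\mathsf E,\mathbf Y)$ and $(\mathsf E,\mathbf Z)$ have the same law. By (\ref{eq-sum}), the bracket in (\ref{eq-three}) equals
\[
\sum_{i=1}^{n_t}\bigl[H(Z_i|W_i)-H(Y_i|W_i)\bigr],\qquad W_i=(F,\mathsf E,Z^{i-1},Y_{i+1}^{n_t}).
\]
Let $X_i=(a_i,x_i)$ be the $i$th input of the round. Eve's noise bit $E'_i$ is independent of $(W_i,X_i)$. For Bob's noise bit, put $e_i=I(E_i;W_i,X_i)$. The pair $(W_i,X_i)$ is a function of $(\mathsf A,\mathsf E,O,\mathbf E',E_{i+1}^{n_t})$, so
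\[
\sum_ie_i\le I(\mathbf E;O|\mathsf A,\mathsf E,\mathbf E')\le H(O).
\]

Given $(W_i,a_i)$, let $\zeta$ and $\zeta'$ be the probabilities that the noisy bits of $Z_i$ and $Y_i$, respectively, equal $1$. Then $\zeta\in[\alpha,1-\alpha]$, and concavity of $h$ gives $h(\zeta)-h(\zeta')\le|\zeta-\zeta'|/\alpha$. Pinsker's inequality gives $\E|\zeta-\zeta'|\le\sqrt{e_i}$. The bracket is therefore at most
\[
\frac{\sqrt{n_tH(O)}}{\alpha}\le\frac{Un_t}{2}+\frac{H(O)}{2U\alpha^2}.
\]
Substituting in (\ref{eq-three}) and using $4+1/(U\alpha^2)=U\gamma/2$, we obtain
\begin{equation}\label{eq-round}
H(K|\View_E)\le Un_{<t}+\frac U2n_t+\frac{U\gamma}2n_{>t}+\xi .
\end{equation}

Let $g>1-C_r/U$. For small $\delta$, there is an $r$-round protocol in which both keys satisfy $H(K|\View_E)-\xi\ge nU(1-g)$. Put $\tau_t=n_{\ge t}/n$. Then (\ref{eq-round}) gives $\tau_t\le2g+\gamma\tau_{t+1}$ for every $t$. We have $\tau_1=1$, $\tau_{r+1}=0$ and $\gamma\ge8$, so
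\[
1\le2g\,\frac{\gamma^r-1}{\gamma-1}\le g\gamma^r .
\]
Hence $C_r\le U(1-\gamma^{-r})$.\hfill$\blacksquare$

\section{Conclusion}\label{sec-conclusion}
We studied SKE over an sd-2DMBC without the i.i.d. restriction. Over large finite alphabets, the key rate can follow essentially any nondecreasing dependence on the number of rounds. No rate achieved with a bounded number of rounds is therefore within a universal constant factor of the capacity. Four-letter alphabets already suffice to make every finite number of rounds suboptimal. In contrast, for a fixed regular forward DMBC and a fast backward public link, two rounds with i.i.d. inputs are optimal up to an exponentially small term.

We have not obtained an exact formula for the capacity of every sd-2DMBC. We also leave open whether the unbounded gaps of Theorem \ref{thm-profile} occur over alphabets of bounded size, or when the forward DMBC is degraded in favor of Bob. A further question is whether $C=R^{iid}$ holds exactly for binary symmetric channels with a sufficiently fast backward link.

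\end{document}
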